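\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}

\title{Notes on the Number of Trials Needed to Retain All Items\\
in the Retroactive Interference Model of Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Retroactive Interference Model of Forgetting any $T$ items can be presented in an order that retains all of them, but this order depends on hidden valences. We determine how many trials it takes to find such an order when each trial reports which items were retained. For independent random valences of fixed dimension $n$, unchanged between trials, the answer is $(c_{n+1}+o(1))T^{1/(n+1)}$, where $c_{n+1}$ is the Bollob\'as--Winkler longest chain constant. The lower bound holds for every adaptive strategy. We also compute the largest limiting fraction of items that can be retained after any fixed fraction of these trials. The minimal number of retained items, in contrast, is reached in two trials.
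\end{abstract}

\section*{Introduction}

A model of memory with few parameters can be tested in many ways, because little in it can be adjusted to a new experiment. The retroactive interference model \cite{georgiou2021,katkov2022} has one integer parameter $n$. Each item carries $n$ valences, and a new item erases the stored items that it exceeds in all of them. Whether an item survives thus depends on the order of presentation, and varying this order was suggested as a test of the model. Katkov \cite{katkov2023} identified the two extremes. The best order retains all $T$ items. The worst order retains a number of items distributed as in the model of dimension $n-1$. Both orders are obtained there by sorting the items along one valence.

An experimenter cannot do this sorting, since valences are not observed. What can be done is to present a list, record the retained items, and choose the next list accordingly. In this note we ask how far the result of \cite{katkov2023} can be made effective in this way. The minimum turns out to be reached on the second trial. For the maximum, $(c_{n+1}+o(1))T^{1/(n+1)}$ trials are necessary and sufficient. For $n=1$ this settles, to first order, a sorting problem that can be stated without the model. If a query arranges $T$ unknown distinct numbers in a list and is told which of them are records, then randomized sorting takes $(2+o(1))\sqrt T$ queries.

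The closest earlier work concerns one particular procedure, which we call peeling: remove the records of a list and repeat with the rest, keeping their order. For $n=1$ this is patience sorting, and it takes about $2\sqrt T$ passes \cite{aldous1999}; it was recently revisited in \cite{zariski2026}. For general $n$ it is non-dominated sorting, with the position in the list as an extra coordinate, and the limit shape of its layers is known \cite{calder2014}. These works do not allow the list to be rearranged, and peeling alone does not produce an order that retains everything. Query bounds are known for sorting posets by pairwise comparisons \cite{daskalakis2011} and for finding a permutation from a single score per query \cite{afshani2019}. Here one query can return $T$ bits, and comparing $T!$ orders with $2^T$ answers gives only a logarithmic lower bound. We know of no better earlier bound. Our main point is that no adaptive rearrangement improves on peeling, even by a constant factor.

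We now fix the setting. The items are $1,\dots,T$, and their $nT$ valences are independent with a common continuous distribution. Only ranks matter, so we reverse the axes and represent item $i$ by a uniform point $x_i\in[0,1)^n$. Item $i$ \emph{dominates} item $j\ne i$ if $x_i\le x_j$ in every coordinate; ties have probability zero and are ignored. A \emph{list} is a sequence of distinct items, not necessarily all of them. We always write it backwards in time, starting with the item presented last. In a \emph{trial} a list is presented to an empty memory, and
\[
\text{an item is retained if and only if no item before it in the list dominates it.}
\]
The valences are the same in all trials, as they are when presentation orders are compared in \cite{katkov2023}. A \emph{strategy} chooses each list using the sets retained in earlier trials and its own independent randomness. We write $S_q$ for the set of items retained in at least one of the first $q$ trials. Throughout, $n\ge1$ is fixed, $d=n+1$, and ``with high probability'' means with probability tending to $1$ as $T\to\infty$.

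\section*{Minimal number of retained items}

An item that nothing dominates is retained in every list that contains it. The minimum over orders of all items is the number of such items \cite{katkov2023}. It can be attained without knowing the valences.

\begin{proposition}\label{p:min}
Present any list of all items, and let $R$ be the retained set. Then present $R$ in the reverse of its previous order, followed in the list by the other items. For any valences, the second trial retains exactly the undominated items.
\end{proposition}

\begin{proof}
A dominated item $i$ is dominated by some undominated item $j$, and $j\in R$. If $i\notin R$, then $j$ precedes $i$ in the second list. If $i\in R$, then $j$ followed $i$ in the first list, so it again precedes $i$ in the second. In both cases $i$ is erased.
\end{proof}

\section*{Maximal number of retained items}

The answer for the maximum involves longest chains. Let $L(\lambda)$ be the length of the longest coordinatewise increasing chain in a Poisson process of intensity $\lambda$ on $[0,1]^d$. Bollob\'as and Winkler \cite{bollobas1988} proved that
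\begin{equation}\label{eq:BW}
\lambda^{-1/d}L(\lambda)\to c \quad\text{in probability as }\lambda\to\infty,
\end{equation}
for a constant $c=c_d\in(0,e]$. It is known that $c_2=2$ \cite{logan1977,vershik1977}. Bollob\'as and Brightwell \cite{bollobas1992} (see also \cite[Section 4]{cook2022}) bounded both the fluctuations of $L(\lambda)$ and the error of its mean by $\lambda^{1/(2d)}$ times logarithmic factors. We use the following weak form of their bounds: for every $a>0$,
\begin{equation}\label{eq:BB}
\PP\left(|L(\lambda)-c\lambda^{1/d}|>\lambda^{2/(3d)}\right)=O(\lambda^{-a}).
\end{equation}

Let $\nu(x)$ be the product of the coordinates of $x$, and for $s>0$ put
\begin{equation}\label{eq:F}
F(s)=\int_{[0,1]^n}\min\left(1,\frac{s}{\nu(x)}\right)dx=
\begin{cases}
s\displaystyle\sum_{j=0}^{n}\frac{(\log(1/s))^j}{j!}, & s<1,\\[2mm]
1, & s\ge1.
\end{cases}
\end{equation}
This is the distribution function of a product of $d$ independent uniform variables. It is continuous and concave, $F(0+)=0$, and $F(s)<1$ for $s<1$.

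\begin{proposition}\label{p:main}
Fix $\tau>0$ and $\varepsilon>0$, and let $q=\lfloor \tau cT^{1/d}\rfloor$.

(1) For every strategy, $|S_q|\le (F(\tau^d)+\varepsilon)T$ with high probability, uniformly over strategies. This remains true if the strategy is told the valences of all retained items. In particular, if $\tau<1$, then with high probability none of the first $q$ trials retains all $T$ items.

(2) There is a strategy, using only the retained sets, whose $q$-th trial retains at least $(F(\tau^d)-\varepsilon)T$ items with high probability. If $\tau>1$, this trial retains all $T$ items with high probability.
\end{proposition}

For example, when $n=1$ and $\tau<1$, the best fraction retained after $2\tau\sqrt T$ trials is $\tau^2(1-2\log\tau)$. For the expected number of items ever retained, the same formula holds on all shorter time scales.

\begin{proposition}\label{p:scales}
Let $q=q(T)\to\infty$ at any rate. The supremum of $\EE|S_q|$ over all strategies is
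\[
(1+o(1))\,T\,F\!\left(\frac{q^d}{c^dT}\right),
\]
and peeling the list $(1,\dots,T)$ attains this value. If also $q=T^{o(1)}$, the value is $(1+o(1))(q/c)^{n+1}(\log T)^n/n!$.
\end{proposition}

The first three subsections prove the bounds that hold for all strategies. The last three construct the strategies that meet them.

\subsection*{Exposure of an item to a point}

By conditioning on its randomness we may assume that the strategy is deterministic. We allow it to see the points $x_i$ of retained items. Split each trial into \emph{steps}, one for each item of the list, in list order. At a given step the \emph{open region} is
\[
O=\{x\in[0,1)^n:\ \text{no item $j$ retained earlier in this trial has } x_j\le x\}.
\]
It is a down-set: if $x\in O$ and $y\le x$, then $y\in O$. The item $i$ of this step is retained exactly when $x_i\in O$, because the first item of the list that dominates $i$, if it precedes $i$, is itself retained. So a step asks whether $x_i\in O$, and reveals $x_i$ if the answer is yes.

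In the proofs an observer follows the trials and asks some additional questions, which the strategy does not use. Each question concerns one item and is determined by the earlier answers. It asks either for the value of $x_i$, or whether $x_i$ lies in a given set. By induction on the questions, the unrevealed points are then conditionally independent, and each is uniform on the set consistent with the answers about it.

Say that item $i$ is \emph{exposed} to a point $z\in[0,1)^n$ at one of its steps if $z\in O$ at that step. Let $U(z)=\{x\in[0,1)^n:x\ge z\}$ and $u(z)=\vol U(z)$. Define
\begin{align*}
D_q(z)&=\{i:\ x_i\in U(z)\text{ and $i$ is exposed to $z$ in the first $q$ trials}\},\\
\phi_q(z)&=\frac{|D_q(z)|}{Tu(z)}.
\end{align*}
An open region that misses $z$ is disjoint from $U(z)$. Hence an item with $x_i\in U(z)$ cannot be retained before it is exposed to $z$, and until then the trials say nothing about its place inside $U(z)$. The next statement makes this quantitative.

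\begin{proposition}\label{p:sample}
For fixed $q\ge0$, $z$ and measurable $B\subseteq U(z)$,
\[
|\{i\in D_q(z):x_i\in B\}|=T\vol(B)\,\phi_q(z)+\Delta,\qquad \EE\Delta=0,\quad \EE\Delta^2\le T/4.
\]
\end{proposition}

\begin{proof}
At the outset the observer asks which items lie in $U(z)$. When one of them, $i$, is about to be exposed to $z$ for the first time, the observer asks for $x_i$. This moment is determined by the earlier answers. All earlier open regions met by $i$ were disjoint from $U(z)$, so $x_i$ is conditionally uniform on $U(z)$. The variable $\Delta$ is the sum of $\mathbf 1[x_i\in B]-\vol(B)/u(z)$ over these moments. It is therefore the final value of a martingale with at most $T$ nonzero increments, each of conditional variance at most $1/4$.
\end{proof}

\subsection*{Passing one box}

The central estimate limits how many items can go from being unexposed to $z$ to being exposed to a larger point $z'$ in $r$ trials. For peeling, such quantities are described by longest chains, as in Hammersley's process \cite{hammersley1972,aldous1995}. For an arbitrary strategy the lists have no common order, so there is no position coordinate in which to form a chain. We replace it by a separate counter at each location of the box between $z$ and $z'$.

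\begin{proposition}\label{p:box}
Let $z,z'\in[0,1)^n$ with $z<z'$ in every coordinate, and let $b$ be the volume of the box $[z,z')$. For every strategy and all integers $q\ge0$ and $r,t\ge1$,
\[
\PP\big(|D_{q+r}(z')\setminus D_q(z)|\ge t\big)\le\PP\big(L(tb/u(z))<r\big).
\]
\end{proposition}

\begin{proof}
The observer asks at the outset which items lie in $U(z)$. Call such an item \emph{fresh} if it is not in $D_q(z)$. After trial $q$ the points of the fresh items are conditionally independent and uniform on $U(z)$. Every member of $D_{q+r}(z')\setminus D_q(z)$ is fresh.

\emph{Step 1. Tests.} Cut $[z,z')$ into $m^n$ congruent half-open cells, and let $\ell(C)$ be the lower corner of cell $C$. In trials $q+1,\dots,q+r$ the observer acts as follows before each step of a fresh item $i$ whose point is still unrevealed. Let $O$ be the open region of the step. The observer goes, in lexicographic order, through the cells $C$ with $\ell(C)\in O$ at which $i$ has not yet been tested. A \emph{test} at $C$ asks whether $x_i\in C$. If it succeeds, $x_i$ is revealed and $i$ is never tested again. Afterwards the step takes place as usual.

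When $i$ is tested at $C$, no earlier answer has excluded any point of $C$. Indeed, other cells are disjoint from $C$. The open regions met by $i$ in the first $q$ trials were disjoint from $U(z)$. Those it met since then did not contain $\ell(C)$, or the test would have been made already, so they were disjoint from $C$. The test therefore succeeds with a conditional probability $\pi$ satisfying
\[
\pi\ge\frac{\vol C}{u(z)}\ge p:=1-\exp\left(-\frac{b}{m^nu(z)}\right).
\]

\emph{Step 2. Independent marks.} We define marks $\omega(C,j)\in\{0,1\}$ for all cells $C$ and $1\le j\le t$. If the $j$-th test at $C$ fails, put $\omega(C,j)=0$. If it succeeds, put $\omega(C,j)=1$ with probability $p/\pi$, using extra randomness, and $0$ otherwise. After trial $q+r$, fill in the unassigned marks with independent Bernoulli$(p)$ variables. Each mark is assigned once, the choice of the next mark is determined by the past, and given the past it equals $1$ with probability $p$. So the marks are independent Bernoulli$(p)$ variables. If $\omega(C,j)=1$ and the $j$-th test at $C$ is made, that test succeeds.

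\emph{Step 3. Two properties of the tests.} Add a formal cell $C_\infty$ with $\ell(C_\infty)=z'$. We say that a fresh item with $x_i\in U(z')$ is tested at $C_\infty$ when it is first exposed to $z'$, just after the real tests of that step. This is only a way of counting, and no question is asked. The number of tests at $C_\infty$ is $|D_{q+r}(z')\setminus D_q(z)|$. For a real cell $C$, write $C\prec C'$ if $x\le\ell(C')$ for all $x\in C$. In particular $C\prec C_\infty$. If $C\prec C'$, then:

\begin{itemize}
\item[(a)] An item tested at $C'$ has already failed a test at $C$.
\item[(b)] After a successful test at $C$, no test at $C'$ is made in the rest of that trial.
\end{itemize}

For (a), $\ell(C')\in O$ implies $\ell(C)\in O$, and $C$ comes first in the order of testing. When $C'=C_\infty$, note also that the item lies in no real cell and has not been retained before, so its point is still unrevealed. For (b), the successful item $i$ is not tested further. After its step, some item $j$ retained in this trial, possibly $i$ itself, has $x_j\le x_i\le\ell(C')$. Thus $\ell(C')$ stays outside the open region until the trial ends.

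\emph{Step 4. A chain of marks limits the number of tests.} Suppose that
\begin{equation}\label{eq:marks}
C_1\prec\dots\prec C_r,\qquad j_1\le\dots\le j_r\le t,\qquad \omega(C_s,j_s)=1\quad(1\le s\le r).
\end{equation}
Put $C_{r+1}=C_\infty$ and $j_{r+1}=t$. We claim that for $0\le s\le r$, fewer than $j_{s+1}$ tests at $C_{s+1}$ have been made by the end of trial $q+s$.

For $s=0$ no tests have been made. Let $s\ge1$. By induction, the $j_s$-th test at $C_s$ is not made before trial $q+s$. If it is not made in that trial either, (a) shows that at most $j_s-1$ items have been tested at $C_{s+1}$. If it is made in that trial, it succeeds. By (b), all tests at $C_{s+1}$ up to the end of the trial precede it. By (a), they concern items from the first $j_s-1$ tests at $C_s$. In both cases their number is at most $j_s-1<j_{s+1}$, which proves the claim. Taking $s=r$, we see that \eqref{eq:marks} implies $|D_{q+r}(z')\setminus D_q(z)|<t$.

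\emph{Step 5. Passing to a Poisson process.} Take a Poisson process of intensity $1/u(z)$ on $[z,z')\times(0,t]$. The indicators that the sets $C\times(j-1,j]$ are occupied have the same joint law as the marks. A chain of $r$ Poisson points yields \eqref{eq:marks}, unless two points fall in the same one of the $m$ intervals along one of the first $n$ axes. The probability of this exception tends to $0$ as $m\to\infty$. The longest chain of the process has the law of $L(tb/u(z))$, so the proposition follows.
\end{proof}

We also need the estimate in expectation. Let $\gamma_r=\int_0^\infty\PP(L(\lambda)<r)\,d\lambda$. The integrand is nonincreasing, so summing over $t$ gives
\begin{equation}\label{eq:mean}
\EE|D_{q+r}(z')\setminus D_q(z)|\le\gamma_r\,\frac{u(z)}{b},
\qquad\text{and}\qquad \gamma_r=(1+o(1))(r/c)^d\quad\text{as } r\to\infty.
\end{equation}
To check the asymptotics, substitute $\lambda=r^ds$. By \eqref{eq:BW} the integrand tends to $1$ for $s<c^{-d}$ and to $0$ for $s>c^{-d}$. For domination, view the last coordinate as time running over $[0,\lambda]$ at unit intensity. Wait in turn for a point in each of the $r$ cubes of side $1/r$ along the diagonal of $[0,1]^n$. This produces a chain of length $r$, in a time that is a sum of $r$ independent exponential variables of mean $r^n$. Its second moment is at most $2r^{2d}$, so $\PP(L(r^ds)<r)\le\min(1,2/s^2)$.

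\subsection*{Bound for all strategies}

Let $q\to\infty$. Fix $\delta\in(0,1)$ and an integer $K\ge1$, and put
\[
r=\lceil q/K\rceil,\qquad \kappa=(1+\delta)(1-\delta)^{-n}\left(1+\frac1{K\delta}\right)^n.
\]
The constant $\kappa$ is as close to $1$ as we wish if $\delta$ is small and then $K$ is large. The strategy may be continued in any way after trial $q$.

For $x\in(0,1)^n$ consider the points $z_k=(1-\delta)kx/K$, $0\le k\le K$. Each box $[z_k,z_{k+1})$ has volume $b=(1-\delta)^n\nu(x)/K^n$, and $u(z_k)/u(z_{k+1})\le(1+1/(K\delta))^n$. Put $W_k=|D_{(k+1)r}(z_{k+1})\setminus D_{kr}(z_k)|$. Then
\begin{align*}
|D_{(k+1)r}(z_{k+1})|&\le|\{i\in D_{kr}(z_k):x_i\in U(z_{k+1})\}|+W_k,\\
|D_q(x)|&\le|\{i\in D_{Kr}(z_K):x_i\in U(x)\}|.
\end{align*}
Apply Proposition~\ref{p:sample} to the right-hand sides, and divide by $Tu(z_{k+1})$ and $Tu(x)$ respectively. Adding the resulting inequalities and using $\phi_0=0$ gives
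\begin{equation}\label{eq:sum}
\phi_q(x)\le\sum_{k=0}^{K-1}\frac{W_k}{Tu(z_{k+1})}+\Delta',
\end{equation}
where $\EE\Delta'=0$ and, for fixed $x$ and $K$, $\EE\Delta'^2=O(1/T)$. If every $W_k$ is replaced by
\[
w_k=(1+\delta)\left(\frac rc\right)^d\frac{u(z_k)}{b},
\]
the sum in \eqref{eq:sum} is at most
\begin{equation}\label{eq:target}
\kappa\,\frac{(Kr/c)^d}{T\nu(x)},\qquad\text{where } Kr=(1+o(1))q.
\end{equation}

Finally, cut $[0,1)^n$ into $M^n$ congruent half-open cubes $B$ with lower corners $y_B$. A retained item with $x_i\in B$ has been exposed to $y_B$. Hence, by Proposition~\ref{p:sample},
\begin{equation}\label{eq:riemann}
\frac{|S_q|}{T}\le\sum_B\vol(B)\,\phi_q(y_B)+\Delta'',
\end{equation}
where $\EE\Delta''=0$ and, for fixed $M$, $\EE\Delta''^2=O(1/T)$.

\begin{proof}[Proof of Proposition~\ref{p:main}(1)]
By Proposition~\ref{p:box} with $t=\lfloor w_k\rfloor$ and by \eqref{eq:BW}, with high probability $W_k\le w_k$ for all $k<K$. Also $(Kr/c)^d/T\to\tau^d$. So \eqref{eq:sum} and \eqref{eq:target}, with $\kappa$ close to $1$, show that $\phi_q(x)\le\tau^d/\nu(x)+\varepsilon/3$ with high probability for each fixed $x\in(0,1)^n$. Moreover $\phi_q(x)\le1+\varepsilon/3$ with high probability for each fixed $x\in[0,1)^n$, because the number of items in $U(x)$ is binomial with mean $Tu(x)$.

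The function $g(x)=\min(1,\tau^d/\nu(x))$, taken to be $1$ where $\nu(x)=0$, is continuous on $[0,1]^n$. Choose $M$ so that $\sum_B\vol(B)g(y_B)\le F(\tau^d)+\varepsilon/3$. Then \eqref{eq:riemann} gives the claim. None of the error bounds depends on the strategy.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition~\ref{p:scales}]
Put $s=q^d/(c^dT)$ and fix $\varepsilon>0$. By \eqref{eq:mean}, $\EE W_k\le w_k$ once $r$ is large, for all $x$ at once. Taking expectations in \eqref{eq:sum}, with $\kappa$ close to $1$, we get for large $T$ and all $x$
\[
\EE\phi_q(x)\le\min\left(1,\frac{(1+\varepsilon)s}{\nu(x)}\right).
\]
Take expectations in \eqref{eq:riemann} and let $M\to\infty$ with $T$ fixed. This gives $\EE|S_q|\le TF((1+\varepsilon)s)\le(1+\varepsilon)TF(s)$, by concavity of $F$.
\end{proof}

\subsection*{Peeling}

For a list $\sigma$, the \emph{depth} $h_\sigma(i)$ of item $i$ is the greatest length of a subsequence of $\sigma$ that ends at $i$ and in which each item dominates the next. Let $H(\sigma)$ be the greatest depth. All items of $\sigma$ are retained exactly when $H(\sigma)\le1$. To \emph{peel} $\sigma$ is to present it, delete the retained items, and repeat. By induction, item $i$ is retained in trial number $h_\sigma(i)$.

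Suppose that $\sigma$ is fixed in advance and that $i$ is at position $j$. Write $\nu_i=\nu(x_i)$. Given $x_i$, the number $N$ of earlier items that dominate $i$ is binomial with parameters $j-1$ and $\nu_i$. Given also $N$, their points are independent and uniform in $[0,x_i]$. Their order in the list supplies one more coordinate, so $h_\sigma(i)-1$ has the law of the longest chain among $N$ uniform points of $[0,1]^d$.

\begin{proof}[Proof of the rest of Proposition~\ref{p:scales}]
Peel $\sigma=(1,\dots,T)$, and let $s=q^d/(c^dT)$ and $0<\varepsilon<1$. Suppose that $i\nu_i\le(1-\varepsilon)sT$. Since $sT\to\infty$, Chebyshev's inequality shows that $N$ is smaller than an independent Poisson variable of mean $(1-\varepsilon/2)sT$ with probability $1-o(1)$, uniformly in such $i$ and $x_i$. Then \eqref{eq:BW} gives $\PP(h_\sigma(i)\le q\mid x_i)=1-o(1)$, also uniformly. Comparing a monotone sum with its integral,
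\[
\EE|S_q|\ge(1-o(1))\sum_{i=1}^T\PP\big(i\nu_i\le(1-\varepsilon)sT\big)\ge(1-o(1))\big(TF((1-\varepsilon)s)-1\big).
\]
Now use $F((1-\varepsilon)s)\ge(1-\varepsilon)F(s)$ and $TF(s)\ge\min(T,sT)\to\infty$. The last sentence of the proposition follows from \eqref{eq:F}.
\end{proof}

We will also use a quantitative form of the known limit shape \cite{calder2014,cook2022}. For a list $\sigma$ fixed in advance, with high probability
\begin{equation}\label{eq:depth}
h_\sigma(i)=c\,(j\nu_i)^{1/d}+O\big(T^{2/(3d)}\big)\qquad\text{for every item $i$, where $j$ is its position.}
\end{equation}
Indeed, by Chernoff's bound, with probability $1-O(T^{-2})$ the number $N$ lies between Poisson variables of means $\max(0,j\nu_i-T^{2/3})$ and $j\nu_i+T^{2/3}$. The $N$ points can then be sandwiched between the two Poisson processes. To a mean of at least $T^{1/3}$ apply \eqref{eq:BB} with $a=6$. For a smaller mean, compare with $L(T^{1/3})$. Since $|\alpha^{1/d}-\beta^{1/d}|\le|\alpha-\beta|^{1/d}$, the estimate \eqref{eq:depth} fails for a given item with probability $O(T^{-2})$. A union bound finishes the argument.

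\subsection*{Repairing a list}

Peeling splits the items into layers, each of which can be retained on its own. To retain them together we need a single order. The following procedure finds one quickly if a list of small depth is available. Splitting at random pivots, with binary search over a random ranking, is an idea from parallel topological sorting by reachability queries \cite{fleischer2000,schudy2008}. We adapt it to trials.

\begin{proposition}\label{p:repair}
Let the valences be arbitrary, and let $\sigma$ be a list of at most $T$ items, $T\ge2$. There is a randomized strategy that uses $O(H(\sigma)\log^2T)$ trials and, with probability at least $1-1/T$, finds a list of the same items in which all are retained.
\end{proposition}

\begin{proof}
Peel $\sigma$ once to learn $H=H(\sigma)$. We maintain an ordered partition of the items into \emph{blocks}, such that no item dominates an item of a later block. Initially there is one block. If a list is chosen from each block and these lists are concatenated, each gives the same outcome as it would alone. So all blocks can be treated in the same trials. We are done when all blocks are single items.

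\emph{Step 1. Splitting a block.} For a block $G$ and a set of seeds $A\subseteq G$, let $\langle A\rangle$ consist of the seeds and the items of $G$ dominated by a seed. Present $A$, followed in the list by $G\setminus A$ in the order of $\sigma$. Delete the retained items that are not seeds, and repeat, for $H$ trials in all. Items of $\langle A\rangle\setminus A$ are never retained. By transitivity, no item of $\langle A\rangle$ dominates an item of $G\setminus\langle A\rangle$. The latter items are therefore peeled as a sublist of $\sigma$, and all of them are deleted within $H$ trials. We thus learn $\langle A\rangle$, and may replace $G$ by the two blocks $\langle A\rangle$ and $G\setminus\langle A\rangle$, in this order. Empty blocks are dropped.

\emph{Step 2. One phase.} Rank the items of each block $G$ uniformly at random as $a_1,\dots,a_{|G|}$. For $i\in G$, let $f(i)$ be the least $j$ such that $a_j$ equals or dominates $i$. By transitivity, $f(i)=j$ implies $f(a_j)=j$.

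We split $G$ into the level sets of $f$ by binary search. Suppose that $G'=f^{-1}(I)$ is a current block, where $I$ is an interval, and let $I_1$ be the lower half of $I$. Take as seeds those $a_j$ with $j\in I_1$ that belong to $G'$. If $f(i)=j\in I_1$, then $a_j$ is a seed and $i\in\langle A\rangle$. Conversely, an item of $\langle A\rangle$ has $f(i)\in I$ and $f(i)\le\max I_1$. So Step~1 separates exactly $f^{-1}(I_1)$. After $\lceil\log_2T\rceil$ rounds of splitting, the blocks are the level sets.

A nonempty level set $f^{-1}(j)$ contains its \emph{leader} $a_j$, which dominates all its other members. Make the leader a separate block, placed just after them. This ends the phase, which has used at most $H\lceil\log_2T\rceil$ trials.

\emph{Step 3. Number of phases.} Let $Z_i=0$ if $i$ has already been a leader. Otherwise let $Z_i$ count the items in the block of $i$ that equal or dominate $i$. In the next phase, the leader of the level set of $i$ is uniform among these $Z_i$ items. The new value of $Z_i$ is at most the number of them that the leader dominates. There are at most $\binom{Z_i}{2}$ dominating pairs among them, so the new value has conditional mean at most $Z_i/2$. After $\lceil3\log_2T\rceil$ phases we have $\EE\sum_iZ_i\le1/T$. Hence with probability at least $1-1/T$ every item has been a leader, and all blocks are single items.
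\end{proof}

\subsection*{Optimal strategy}

Applied to a list chosen in advance, Proposition~\ref{p:repair} loses a factor $\log^2T$. We avoid this loss by using the depths observed during peeling to build a list whose depth is smaller by a power of $T$.

\begin{proof}[Proof of Proposition~\ref{p:main}(2)]
Choose $0<\tau''<\tau'<\tau$ with $F((\tau'')^d)>F(\tau^d)-\varepsilon$, and with $\tau''>1$ if $\tau>1$. Put $J=\lceil T^{5/6}\rceil$ and $\eta=T^{-1/(7d)}$. We work on the event that \eqref{eq:depth} holds for the two lists $(1,\dots,T)$ and $(2J,2J-1,\dots,1)$.

\emph{Step 1. Collecting items.} Peel $(1,\dots,T)$ for $\lfloor\tau'cT^{1/d}\rfloor$ trials, or until it is empty, and let $S$ be the set of items retained. By \eqref{eq:depth}, for large $T$ the set $S$ contains every $i$ with $i\nu_i\le(\tau'')^dT$. These events are independent, and the sum of their probabilities is $TF((\tau'')^d)+O(1)$. So $|S|\ge(F(\tau^d)-\varepsilon)T$ with high probability. If $\tau>1$, then $S$ contains all items.

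\emph{Step 2. Estimating $\nu_i$.} Peel the list $(2J,\dots,1)$ completely. By \eqref{eq:depth} this takes $O(T^{5/(6d)})$ trials. For each $i\in S$ we now know its depth $h$ in a list in which its position $j$ exceeds $J$. This is the first list if $i>J$, and the second if $i\le J$. Put $\hat\nu_i=h^d/(c^dj)$. By \eqref{eq:depth},
\[
\hat\nu_i^{1/d}=\nu_i^{1/d}+O\big(T^{-1/(6d)}\big),\qquad\text{so}\qquad|\hat\nu_i-\nu_i|\le\eta\quad\text{for large }T.
\]

\emph{Step 3. A list of small depth.} Assign $i\in S$ to the class $\lfloor\hat\nu_i/\eta\rfloor$. Let $\sigma'$ list $S$ by decreasing class, and by increasing item number within a class. Consider a subsequence of $\sigma'$ in which each item dominates the next. Along it $\nu_i$ increases, while the class does not increase. If $i$ is its first item and $i'$ any later one, then
\[
\hat\nu_i-2\eta\le\hat\nu_{i'}<\hat\nu_i+\eta,\qquad \nu_{i'}-\nu_i<3\eta.
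\]
It follows that the subsequence meets at most three classes. Its part inside one class is a \emph{thin chain}, by which we mean items $i_0<i_1<\dots<i_{k+1}$ with $x_{i_0}\le\dots\le x_{i_{k+1}}$ and $\nu_{i_{k+1}}-\nu_{i_0}\le3\eta$.

We count thin chains among all $T$ items. Given the two end points, the $k$ inner points must lie in the box $[x_{i_0},x_{i_{k+1}}]$. Its volume is at most $\nu_{i_{k+1}}-\nu_{i_0}\le3\eta$. They must also be in the prescribed order along each of the $n$ axes. So the expected number of thin chains with $k+2$ items is at most
\[
\binom{T}{k+2}\frac{(3\eta)^k}{(k!)^n}\le T^2\,\frac{(3\eta T)^k}{(k!)^d}\le T^2\left(\frac{3e^d\eta T}{k^d}\right)^k.
\]
For $k=\lceil e(6\eta T)^{1/d}\rceil$ this is at most $T^22^{-k}\to0$. Hence, with high probability,
\[
H(\sigma')\le3(k+1)=O\big(T^{1/d-1/(7d^2)}\big).
\]

\emph{Step 4. Final order.} Apply Proposition~\ref{p:repair} to $\sigma'$. With high probability, after $O(T^{1/d-1/(7d^2)}\log^2T)$ further trials we have a list in which all of $S$ is retained. Append the items outside $S$, and present the resulting list in every later trial. The total number of trials spent in finding it is at most $(\tau'c+o(1))T^{1/d}$, which is less than $q$ for large $T$.
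\end{proof}

We have shown that the two extremes found in \cite{katkov2023} differ greatly in cost: two trials for the minimum, and $(c_{n+1}+o(1))T^{1/(n+1)}$ for the maximum. The sorting statement of the Introduction is the case $n=1$. Random relabeling turns any fixed input into a uniform permutation, and an algorithm that has sorted the numbers can make all of them records in one more query. For arbitrary valences in any dimension, the depth of a uniformly random list is at most the length of its longest increasing subsequence with respect to a fixed linear extension, which is $O(\sqrt T)$ with high probability. Proposition~\ref{p:repair} then gives an order retaining all items in $O(\sqrt T\log^2T)$ trials, and the case $n=1$ shows that $(2-o(1))\sqrt T$ can be necessary. We do not know whether the logarithmic factor can be removed in that generality.

\end{document}
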